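# Joint Hölder Bounds: When Negative Controls Remove Confounding of Any Fixed Strength

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sensitivity bounds when several treatments and outcomes share an unobserved confounder $U$, and some treatment–outcome pairs are known to have no effect. Hölder's inequality with exponents $(p,q)$ bounds the bias of each pair by a product $\Gamma$ of two sensitivity parameters. We show that the optimal worst-case interval for an average effect has half-width exactly $\Gamma r_p$, where $r_p\le1$ is a factorization-norm constant of the design. When $r_p\to0$, effects are identified in the limit for every finite $\Gamma$, with no model for $U$. For bounded outcomes we classify all divergence-based sensitivity models: intervals shrink to a point if and only if $r_2\to0$ and the divergence grows superlinearly. Total variation never suffices. Under staggered adoption over $n$ dates, without parallel trends, the best $r_p$ is asymptotic to $\pi\cot(\pi/(2p^*))/\log n$, where $1<p<\infty$ and $p^*=\max(p,q)$. For spatial treatments acting within radius $R$, it has order $R^{-1/p^*}$.

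## 1 Introduction

Observational estimates of treatment effects usually rest on the absence of unobserved confounding. Sensitivity analysis replaces this assumption with a bound on the strength of confounding, and reports an interval. The bound cannot be verified from data, and the interval typically widens in proportion to it.

Assaad et al. (2021) bound the confounding bias by the product of an $L^p$ measure of $U\to T$ and an $L^q$ measure of $U\to Y$, where $T$ is the treatment and $Y$ the outcome. They work with $p=1$, which gives total variation, and calibrate both factors against observed covariates. They leave open how tight the bounds are, which exponent is best, and when calibration can be trusted.

These questions change when one confounder must account for a whole table of associations. Each entry of the table may attain its Hölder bound separately while no confounder attains them together. In some designs this constraint is strong enough that the value of the sensitivity parameter stops mattering. Our contributions are:

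1. We give the exact joint Hölder bound for every pattern of negative controls and every exponent (Theorem 1).
2. For bounded outcomes, we determine which designs and which divergence-based models give shrinking intervals (Theorem 2, Corollary 1).
3. We give a combinatorial criterion for when the negative controls are only approximately valid (Theorem 3).
4. We obtain the sharp constant for staggered adoption and the sharp rate for spatial treatments (Theorems 4 and 5).

## 2 Methods

### 2.1 Basic setup

The treatment $T$ takes values in $\{0\}\cup\mathcal T$, where $0$ means untreated. The outcome is a vector $Y=(Y_s)_{s\in\mathcal S}$. Both index sets are finite. Potential outcomes $Y(t)$ are integrable and $Y=Y(T)$. Conditioning on observed covariates is implicit, so all results also apply to conditional effects.

The confounder $U$ is arbitrary. Its density given $T=t$ is $\nu(u|t)$, with respect to a $\sigma$-finite reference measure $du$.

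**Assumption 1 (Latent ignorability).** $Y(0)$ is independent of $T$ given $U$.

**Assumption 2 (Positivity).** $\Pr(T=t\mid U)>0$ almost surely, for every $t$.

**Assumption 3 (Negative controls).** For a known nonempty set $D\subset\mathcal T\times\mathcal S$, we have $Y_s(t)=Y_s(0)$ whenever $(t,s)\notin D$.

For example, if $T$ is an adoption date and $s$ is calendar time, the absence of anticipation gives $D=\{s\ge t\}$.

Define the effect on the treated and the naive contrast by
$$\tau(t,s)=E[Y_s(t)-Y_s(0)\mid T=t],\qquad \Delta(t,s)=E[Y_s\mid T=t]-E[Y_s\mid T=0].$$
Assumptions 1 and 2 give $\Delta=\tau+M$, where the bias matrix is
$$M(t,s)=\int f_t(u)g_s(u)\,du,\tag{1}$$
$$f_t(u)=\nu(u|t)-\nu(u|0),\qquad g_s(u)=E[Y_s\mid T=0,u]-E[Y_s\mid T=0].$$
For $1/p+1/q=1$, the treatment and outcome sensitivity parameters are $B^p_{UT}(t)=\|f_t\|_p$ and $B^q_{UY}(s)=\|g_s\|_q$. These are the parameters of Assaad et al., with the untreated group as the comparison population. The *Hölder model* assumes that, for some reference measure,
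$$\max_t B^p_{UT}(t)\cdot\max_s B^q_{UY}(s)\le\Gamma.\tag{2}$$

Our target is $\theta_w=\sum w(t,s)\tau(t,s)$, where $w$ is a probability distribution on $D$. Applying Hölder's inequality to each cell gives an interval of half-width $\Gamma$. The *optimal half-width* of a model is $\inf_{\hat\theta}\sup|\hat\theta-\theta_w|$. The supremum is over the model, and the infimum is over all functions of the joint law of $(T,Y)$.

### 2.2 Joint Hölder bounds on the confounding bias

Write $\langle K,M\rangle=\sum K(t,s)M(t,s)$ and $p^*=\max(p,q)$. The factorization norm and its dual are
$$\gamma_p(M)=\inf\Big\{\max_t\|f_t\|_p\max_s\|g_s\|_q:\ M(t,s)=f_t\cdot g_s,\ \ f_t,g_s\in\mathbb R^k,\ k\ge1\Big\},$$
$$\gamma_p^*(K)=\max\{\langle K,M\rangle:\gamma_p(M)\le1\}.$$
Define the design constant
$$r_p(w)=\max\{\langle w,M\rangle:\ \gamma_p(M)\le1,\ M=0\text{ off }D\}.$$

**Theorem 1.** *Let $1\le p\le\infty$, and suppose Assumptions 1–3 and (2) hold.*

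*(a) The optimal half-width is $\Gamma r_p(w)$. It is attained by $\langle K,\Delta\rangle$, where $K$ minimizes $\gamma_p^*(K)$ subject to $K=w$ on $D$. This minimum equals $r_p(w)$.*

*(b) Let $\hat M$ minimize $\gamma_p$ subject to $\hat M=\Delta$ off $D$, and put $\hat\tau=\Delta-\hat M$. Then*
$$\sum w(t,s)\,\big(\hat\tau(t,s)-\tau(t,s)\big)^2\le4\Gamma^2r_p(w).$$

*(c) We have $r_2(w)\le r_p(w)\le r_1(w)=r_\infty(w)=1$.*

Proofs are in the Supplementary Material (Section A).

Part (b) says that a design which identifies an average also identifies, in mean square, the effects being averaged. No smoothness or homogeneity of $\tau$ is needed. Part (c) says that the endpoint exponents never benefit from negative controls in the worst case, and that $p=2$ benefits most.

The constant $r_2(w)$ is the value of a semidefinite program. It is the maximum of $\sum w(t,s)\,x_t\cdot y_s$ over unit vectors with $x_t\perp y_s$ for $(t,s)\notin D$.

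### 2.3 Treatment effect bounds for bounded outcomes

The lower bound in Theorem 1 uses outcomes with a large range, and its constant depends on $p$. For bounded outcomes, $r_2$ alone governs identification.

Suppose $|Y_s(t)|\le1$, and take the reference measure to be the law $P_0$ of $U$ given $T=0$. Then $1+f_t$ is the likelihood ratio of $U$ between arms $t$ and $0$. The parameter $B^p_{UT}(t)$ is twice the total variation distance at $p=1$, and the square root of the $\chi^2$ divergence at $p=2$. The marginal sensitivity model of Tan (2006), with odds bound $\Lambda$, lies between the constraints $B^\infty_{UT}\le1-1/\Lambda$ and $B^\infty_{UT}\le\Lambda-1$.

Let $K$ be the minimizer in Theorem 1(a) for $p=2$. Let $w_t=\sum_sw(t,s)$, and let $\mathrm{clip}_t$ be projection onto $[-w_t,w_t]$. Define
$$\tilde e_t(y)=\sum_{s:(t,s)\in D}w(t,s)y_s+\mathrm{clip}_t\Big(\sum_{s:(t,s)\notin D}K(t,s)y_s\Big),$$
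$$\tilde\theta=\sum_t\Big(E[\tilde e_t(Y)\mid T=t]-E[\tilde e_t(Y)\mid T=0]\Big).$$

**Theorem 2.** *Let $W_p$ be the optimal half-width under Assumptions 1–3, bounded outcomes, and $\max_tB^p_{UT}(t)\le a$. Put $r=r_2(w)$. For $1<p\le\infty$,*
$$0.56\,\min(a,1)\,r\ \le\ W_p\ \le\ \sup|\tilde\theta-\theta_w|\ \le\ \begin{cases}a\,r,&p\ge2,\\ 2a\,r^{2/q},&1<p<2.\end{cases}$$
*The lower bound holds even for binary outcomes. For $p=1$, every design has $W_1\ge\min(a/2,1)$.*

**Corollary 1.** *Fix $A>0$ and a convex $\psi:(0,\infty)\to\mathbb R$ with $\psi(1)=0$. Replace the constraint on $B^p_{UT}$ by $\max_t\int\psi(1+f_t)\,dP_0\le A$. Along a sequence of designs, the optimal half-width tends to zero if and only if $r_2(w)\to0$ and $\lim_{x\to\infty}\psi(x)/x=\infty$.*

Thus the Kullback–Leibler, $\chi^2$ and bounded-odds models identify exactly the same averages in the limit, at every finite nonzero level of confounding. The total variation and Hellinger models identify none.

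*Remark.* Suppose we have $N_t$ independent units in arm $t$. Since $|\tilde e_t|\le2w_t$, the sample version of $\tilde\theta$ has variance at most $4/N_0+4\sum_tw_t^2/N_t$. This is $O(1/N)$ when $N_0\gtrsim N$ and $N_t\gtrsim Nw_t$, even if each treated arm contains a single unit.

### 2.4 Approximate negative controls

Put $d(t,s)=1$ on $D$ and $d(t,s)=-1$ elsewhere. For a probability distribution $\mu$ on $\mathcal T\times\mathcal S$, define
$$\delta(\mu)=\max_{I\subset\mathcal T,\,J\subset\mathcal S}\Big|\sum_{I\times J}\mu(t,s)d(t,s)\Big|.$$
The *discrepancy* of $D$ is $\delta=\min_\mu\delta(\mu)$. It is small when, under some weighting, no block of treatments and outcomes has a substantial excess of cells of either kind.

**Theorem 3.** *Let $1<p<\infty$. In the Hölder model (2), replace Assumption 3 by $|\tau|\le\eta$ off $D$. Let $W$ be the optimal half-width.*

*(a) If $\delta(\mu)<1$ and $w=\mu(\cdot\mid D)$, then*
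$$W\le\frac{(1+\delta(\mu))\,\eta+2\Gamma\,(8\delta(\mu))^{2/p^*}}{1-\delta(\mu)}.$$

*(b) For every $w$ and all $\Gamma\ge\eta>0$, we have $W\ge\frac{\eta}{3}(\Gamma/\eta)^{\delta^2/2}$.*

For fixed $\eta>0$ this is a dichotomy. If $\delta\to0$, some average has limiting half-width at most $\eta$ for every $\Gamma$. If $\delta$ stays away from zero, the half-width of every average grows at least as a power of $\Gamma$.

### 2.5 Special cases

Suppose there is only one treatment, or each treatment affects only its own outcome. Then $\gamma_2(\mathbf 1_D)=1$, so $r_p=1$ and there is no gain.

Suppose instead that $D$ is a uniformly random subset of an $n\times n$ table. For uniform $\mu$, Hoeffding's inequality and a union bound over blocks give $\delta(\mu)=O(n^{-1/2})$ with high probability. The unweighted average then has $r_p=O(n^{-1/p^*})$.

**Staggered adoption.** Let $\mathcal T=\mathcal S=\{1,\dots,n\}$ with $n\ge2$, and $D=\{s\ge t\}$. Write $H_n=\sum_{\ell\le n}1/\ell$ and $Z=(n+1)H_n-n$, and define
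$$K(t,s)=\frac1{Z\,(s-t+1)}\quad(s\ne t-1),\qquad K(t,t-1)=0.$$
On $D$, these entries form a probability distribution $w^{\rm har}$.

**Theorem 4.** *Let $1<p<\infty$ and $c_p=\pi\cot(\pi/(2p^*))$.*

*(a) Under Assumptions 1–3 and (2),*
$$|\langle K,\Delta\rangle-\theta_{w^{\rm har}}|\le\frac{c_p\,\Gamma}{H_n-1}.$$

*(b) As $n\to\infty$, $\ \min_w r_p(w)=(1+o(1))\,c_p/\log n$.*

*(c) Extend follow-up to $\mathcal S=\{1,\dots,2n\}$. Let $w(t,s)=v_{s-t}/n$, where $v$ is a probability distribution on the lags $0,\dots,n-1$. Then*
$$m/2\le r_2(w)\le4\sqrt m,\qquad m=\max_j\sum_{2^j\le\ell+1<2^{j+1}}v_\ell.$$

Combined with Theorem 2, part (c) gives a complete criterion under bounded outcomes and bounded selection odds. An event-study average is identified in the limit exactly when every dyadic range of lags has uniformly vanishing weight. A single lag has $m=1$, and an unweighted average over an initial window has $m\ge1/4$, so neither qualifies. Harmonic weights do qualify, whatever the odds bound.

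The convergence is slow. At $p=2$, the factor multiplying $\Gamma$ in (a) is about $0.75$ for $n=100$ and $0.48$ for $n=1000$.

**Spatial treatments.** Let $T\in\mathcal T=\{1,\dots,n\}^2$ be the site of an intervention that has no effect beyond distance $R$, where $n\ge R\ge10$. Let $\mathcal S$ consist of the lattice points within distance $R+4$ of $\mathcal T$, and let $D=\{|s-t|\le R\}$.

**Theorem 5.** *For $1<p<\infty$, $\ \min_wr_p(w)\asymp R^{-1/p^*}$, with constants depending only on $p$. The rate is attained by comparing a thin ring inside radius $R$ with a thin ring outside it.*

This justifies a discontinuity comparison without assuming that untreated outcomes vary continuously in space. The proof also gives $\delta\lesssim R^{-1/2}$, so the exponent $2/p^*$ in Theorem 3(a) cannot be improved.

### 2.6 Calibration strategies

None of our estimators uses $\Gamma$ or $a$. When the design constant tends to zero, their bias vanishes as long as the true sensitivity parameter stays bounded. Calibration is needed only to set the interval's width in a given finite design.

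The data help in two ways. With reference measure $P_0$, Jensen's inequality bounds $B^q_{UY}(s)$ by the $L^q$ norm of the centered outcome in the untreated arm. Also, every $\Gamma<\gamma_p(\hat M)$ is refuted by the negative controls.

If bounds $\Gamma_p$ are available for several exponents, the intervals can be intersected. Under staggered adoption they share a center, and the half-width is $\inf_pc_p\Gamma_p/(H_n-1)$.

## 3 Related Work

Two-parameter bias bounds appear in Ding & VanderWeele (2016), Assaad et al. (2021) and Chernozhukov et al. (2021). Jin et al. (2022) use $f$-divergences, and McClean et al. (2024) formalize calibration. For event studies, Rambachan & Roth (2023) restrict departures from parallel trends, and Wang et al. (2026) derive omitted variable bias bounds. Negative controls give identification under completeness conditions (Miao et al., 2018) or low-rank structure (Athey et al., 2021), and they tighten sensitivity bounds in linear factor models (Zheng et al., 2022; Kang et al., 2023). We assume only a bound on the strength of confounding.

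Closest to Theorem 1(a) is Armstrong et al. (2022), who apply minimax linear estimation (Donoho, 1994) to a constant panel coefficient under a nuclear norm bound. Closest to Theorem 2 is Chen et al. (2020), who use a semidefinite program to choose linear forecasts of worst-case data under a known sampling law. Their work builds on Drucker (2013) and Qiao & Valiant (2019), who forecast a randomly timed average of any bounded sequence with root mean squared error of order $(\log n)^{-1/2}$.

Several proof ideas are borrowed:

- The entrywise squaring in Theorem 1(b) comes from $\gamma_2$ matrix completion (Heiman et al., 2014).
- The sine transform in Theorem 2 is due to Krivine (1979).
- Theorem 3 adapts the link between discrepancy and margins (Linial & Shraibman, 2009), together with majority amplification from communication complexity.
- At $p=2$, the matrix constant in Theorem 4(b) is essentially that of Bennett (1977) and Srinivasan & Yehudayoff (2023).
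- The Hankel estimate in Theorem 4(c) and the Fourier decay in Theorem 5 are classical in kind. We prove the versions we need.

To our knowledge, the identification results, the classification of sensitivity models, and the sharp design constants for $p\ne2$ are new.

## 4 Conclusions

We have determined how much of the Hölder bound survives when one confounder must respect a table of negative controls. Under total variation, all of it does. For $1<p<\infty$, the surviving fraction vanishes in two common designs.

The results require $D$ to be known, and the sensitivity parameter to stay bounded as the design grows. The latter condition fails if a hidden event fixes the exact date or site of treatment for a constant fraction of units.

Some questions remain open:

1. What is the sharp constant for staggered adoption with bounded outcomes and bounded odds? Theorems 2 and 4 determine only the order.
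2. Is there a combinatorial description of the patterns with $\min_wr_2(w)\to0$ when negative controls are exact?
3. How much can be recovered when $D$ must be learned from data?

## References

- Armstrong, Weidner & Zeleneev (2022). Robust estimation and inference in panels with interactive fixed effects. arXiv:2210.06639.
- Assaad, Zeng, Pfister, Li & Carin (2021). Hölder bounds for sensitivity analysis in causal reasoning. arXiv:2107.04661.
- Athey, Bayati, Doudchenko, Imbens & Khosravi (2021). Matrix completion methods for causal panel data models. *JASA*.
- Bañuelos & Kwaśnicki (2019). On the $\ell^p$-norm of the discrete Hilbert transform. *Duke Math. J.*
- Bennett (1977). Schur multipliers. *Duke Math. J.*
- Chen, Valiant & Valiant (2020). Worst-case analysis for randomly collected data. arXiv:1911.03605.
- Chernozhukov, Cinelli, Newey, Sharma & Syrgkanis (2021). Long story short. arXiv:2112.13398.
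- Ding & VanderWeele (2016). Sensitivity analysis without assumptions. *Epidemiology*.
- Donoho (1994). Statistical estimation and optimal recovery. *Ann. Statist.*
- Drucker (2013). High-confidence predictions under adversarial uncertainty. *ACM Trans. Comput. Theory*.
- Heiman, Schechtman & Shraibman (2014). Deterministic algorithms for matrix completion. *Random Structures Algorithms*.
- Jin, Ren & Zhou (2022). Sensitivity analysis under the $f$-sensitivity models. arXiv:2203.04373.
- Kang et al. (2023). Partial identification and unmeasured confounding with multiple treatments and multiple outcomes. arXiv:2311.12252.
- Krivine (1979). Constantes de Grothendieck et fonctions de type positif sur les sphères. *Adv. Math.*
- Linial & Shraibman (2009). Learning complexity vs. communication complexity. *Combin. Probab. Comput.*
- McClean, Branson & Kennedy (2024). Calibrated sensitivity models. arXiv:2405.08738.
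- Miao, Geng & Tchetgen Tchetgen (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*.
- Nehari (1957). On bounded bilinear forms. *Ann. of Math.*
- Pichorides (1972). On the best values of the constants in the theorems of M. Riesz, Zygmund and Kolmogorov. *Studia Math.*
- Qiao & Valiant (2019). A theory of selective prediction. *COLT*.
- Rambachan & Roth (2023). A more credible approach to parallel trends. *Rev. Econ. Stud.*
- Srinivasan & Yehudayoff (2023). The discrepancy of greater-than. arXiv:2309.08703.
- Tan (2006). A distributional approach for causal inference using propensity scores. *JASA*.
- Wang, Sant'Anna, Chernozhukov & Cinelli (2026). Omitted variable bias in difference-in-differences designs. arXiv:2609.19386.
- Zheng et al. (2022). Sensitivity to unobserved confounding in studies with factor-structured outcomes. arXiv:2208.06552.

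## A Supplementary Material

Every lower bound on a half-width uses one observation. If two distributions in a model have the same law of $(T,Y)$ and have $\theta_w=\pm c$, then the optimal half-width is at least $|c|$.

### A.1 Three lemmas

Write $M\circ M'$ for the entrywise product, and $\|K\|_1=\sum|K(t,s)|$.

**Lemma 1.** *The function $\gamma_p$ is a norm, and*
$$\max|M(t,s)|\le\gamma_p(M)\le\gamma_2(M),\qquad\gamma_p(M\circ M')\le\gamma_p(M)\gamma_p(M').$$
*The first inequality is an equality for $p\in\{1,\infty\}$ and for matrices of rank one. Any integral representation of the form (1) gives $\gamma_p(M)\le\max_t\|f_t\|_p\max_s\|g_s\|_q$.*

*Proof.* Hölder's inequality gives the lower bound. For $p=1$, equality follows by taking the $f_t$ to be coordinate vectors and the $g_s$ to be the columns of $M$. The case $p=\infty$ is symmetric, and rank one uses $k=1$.

If $\gamma_p(M_i)<c_i$ for $i=1,2$, rescale factorizations so that their two factors have norms at most $c_i^{1/p}$ and $c_i^{1/q}$. Concatenating them gives $\gamma_p(M_1+M_2)\le c_1+c_2$. Tensor products of the factors give the product inequality.

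For simple functions on a partition with finite masses $m_i$, an integral representation becomes a finite one with coordinates $m_i^{1/p}f_t(i)$ and $m_i^{1/q}g_s(i)$. The general case follows by approximation, since norms on a finite-dimensional space are continuous. At the endpoint exponents, approximate the integrable factor first.

Finally, let $1<p<\infty$ and let $G$ be a standard Gaussian vector. The map $x\mapsto x\cdot G/\|G_1\|_p$ embeds Euclidean space isometrically in $L^p$. By Hahn–Banach, the functional $x\mapsto x\cdot y$ is represented by an element of $L^q$ with norm $\|y\|_2$. Hence $\gamma_p\le\gamma_2$. ∎

**Lemma 2.** *Suppose $\gamma_p(M)<\Gamma$. There are two distributions satisfying Assumptions 1–2 and (2), with the same law of $(T,Y)$ and with $\tau=\pm M$. In both, $Y_s(t)=Y_s(0)$ wherever $M(t,s)=0$.*

*Proof.* Choose a factorization $M(t,s)=f_t\cdot g_s$ in $\mathbb R^k$ whose product of norms is at most $\Gamma$. Let $T$ be uniform. Let $U=(i,\sigma)\in\{1,\dots,k\}\times\{\pm1\}$, with reference mass $1/2$ at each point. For small $\varepsilon>0$, put
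$$\nu(i,\sigma|0)=1/k,\qquad\nu(i,\sigma|t)=1/k+\varepsilon\sigma f_t(i)>0.$$
For large $L$, give $Y(0)\in\{\pm L\}^{\mathcal S}$ the conditional law
$$\Pr(Y(0)=y\mid U,T)=2^{-|\mathcal S|}\Big(1+\frac{\sigma}{\varepsilon L^2}\sum_sg_s(i)y_s\Big).$$
Then $E[Y_s(0)\mid U]=\sigma g_s(i)/\varepsilon$. The sensitivity parameters are $\varepsilon\|f_t\|_p$ and $\|g_s\|_q/\varepsilon$, so (2) holds.

Given $T=0$, the vector $Y(0)$ is uniform. Given $T=t$, its law is
$$2^{-|\mathcal S|}\Big(1+L^{-2}\sum_sM(t,s)y_s\Big).$$
So $E[Y_s(0)\mid T=t]=M(t,s)$, and the coordinates with $M(t,s)=0$ are jointly uniform. Let $Y(t)$ keep those coordinates and replace the others by independent uniform draws from $\{\pm L\}$.

Then $\tau=-M$, and $Y$ is uniform and independent of $T$. Replacing each $f_t$ by $-f_t$ gives the second distribution. ∎

**Lemma 3.** *For $1<p<\infty$,*
$$\gamma_p^*(K)\le|\mathcal T|^{1/p}|\mathcal S|^{1/q}\,\|K\|_{\ell^q\to\ell^q},\tag{3}$$
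$$\gamma_p^*(K)\le\gamma_2^*(K)^{2/p^*}\,\|K\|_1^{1-2/p^*}.\tag{4}$$

*Proof.* Let $\|f_t\|_p\le1$ and $\|g_s\|_q\le1$. For each coordinate $i$,
$$\Big|\sum_{t,s}K(t,s)f_t(i)g_s(i)\Big|\le\|K\|_{\ell^q\to\ell^q}\Big(\sum_t|f_t(i)|^p\Big)^{1/p}\Big(\sum_s|g_s(i)|^q\Big)^{1/q}.$$
Summing over $i$ with Hölder's inequality gives (3).

For (4), we may assume $p<2$ by transposition. Define
$$\Phi(z)=\sum_{t,s,i}K(t,s)\,\mathrm{sgn}\big(f_t(i)g_s(i)\big)\,|f_t(i)|^{p(1-z/2)}|g_s(i)|^{qz/2},$$
omitting terms in which a factor is zero. On $\operatorname{Re}z=0$ we have $|\Phi|\le\|K\|_1$.

On $\operatorname{Re}z=1$, both families of complex vectors have Euclidean norm at most one. Rotate the phase of $\Phi(z)$ and take real parts. This expresses $|\Phi(z)|$ through real inner products in $\mathbb R^{2k}$, so $|\Phi|\le\gamma_2^*(K)$. The three-lines theorem at $z=2/q$ gives (4). ∎

### A.2 Proof of Theorem 1

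(a) By Lemma 1, the bias matrix has $\gamma_p(M)\le\Gamma$. If $K=w$ on $D$, then
$$|\langle K,\Delta\rangle-\theta_w|=|\langle K,M\rangle|\le\Gamma\gamma_p^*(K).$$
The number $r_p(w)$ is the norm of the functional $\langle w,\cdot\rangle$ on the subspace of matrices supported on $D$. By Hahn–Banach, it equals the smallest $\gamma_p^*(K)$ among extensions $K$.

For the lower bound, apply Lemma 2 to $\Gamma'M^\star$, where $M^\star$ attains $r_p(w)$, and let $\Gamma'\uparrow\Gamma$.

(b) The true bias matrix is feasible in the definition of $\hat M$. Hence $Q=\hat\tau-\tau=M-\hat M$ vanishes off $D$ and has $\gamma_p(Q)\le2\Gamma$. The matrix $Q\circ Q$ also vanishes off $D$, and $\gamma_p(Q\circ Q)\le4\Gamma^2$. Therefore $\langle w,Q\circ Q\rangle\le4\Gamma^2r_p(w)$.

(c) The inequalities follow from Lemma 1. At $p\in\{1,\infty\}$, the matrix $\mathbf 1_D$ is feasible and has value one. ∎

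### A.3 Proofs of Theorem 2 and Corollary 1

In this section, $E_0$ and all norms of random variables are conditional on $T=0$.

**Upper bound.** Let $e_t=\sum_sK(t,s)Y_s(0)$, and abbreviate $\tilde e_t=\tilde e_t(Y(0))$. The first sum in the definition of $\tilde e_t$ lies in $[-w_t,w_t]$. Clipping therefore gives
$$|\tilde e_t|\le\min(|e_t|,2w_t).$$
The matrix with entries $E_0[e_tY_s(0)]/\|e_t\|_2$ has $\gamma_2$ norm at most one. (Use a zero row if $e_t=0$.) Pairing it with $K$ yields
$$\sum_t\|e_t\|_2\le r.\tag{5}$$
By Assumption 3, the clipped term takes the same value at $Y(t)$ and at $Y(0)$. Assumption 1 then gives
$$\tilde\theta-\theta_w=\sum_tE_0[f_t(U)\,\tilde e_t].\tag{6}$$
Hence $|\tilde\theta-\theta_w|\le a\sum_t\|\tilde e_t\|_q$. For $q\le2$, this is at most $ar$ by (5). For $q>2$, Hölder's inequality gives
$$\sum_t\|\tilde e_t\|_q\le\sum_t\|e_t\|_2^{2/q}(2w_t)^{1-2/q}\le2^{1-2/q}r^{2/q}.$$

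**Lower bound for $p>1$.** Let $M^\star$ attain $r$, and put $c=0.88$. By Lemma 1 and the power series of the sine, the entrywise matrix $\sin(cM^\star)$ has $\gamma_2$ norm at most $\sinh c<1$. After padding with orthogonal coordinates, we obtain unit vectors with
$$x_t\cdot y_s=\sin\big(cM^\star(t,s)\big).$$
In particular, $x_t\perp y_s$ off $D$.

Fix $0<a'<\min(a,1)$. Let $U$ be standard Gaussian given $T=0$, and put
$$f_t(U)=\pm a'\,\mathrm{sgn}(x_t\cdot U),\qquad Y_s(0)=\mathrm{sgn}(y_s\cdot U).$$
On $D$, let the $Y_s(t)$ be independent fair signs. Off $D$, let $Y_s(t)=Y_s(0)$.

Under $P_0$, the variable $x_t\cdot U$ is independent of the whole vector $(y_s\cdot U)_{s:(t,s)\notin D}$. The two choices of sign therefore give the same law of $(T,Y)$. The identity $E_0[\mathrm{sgn}(x\cdot U)\,\mathrm{sgn}(y\cdot U)]=\frac2\pi\arcsin(x\cdot y)$ gives
$$\theta_w=\mp\frac{2c}{\pi}\,a'r.$$
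Since $2c/\pi>0.56$, the bound follows on letting $a'\uparrow\min(a,1)$.

**Lower bound for $p=1$.** Let $P_0$ be uniform on $\mathcal T\times\{\pm1\}$. At $U=(t',\sigma)$, put $Y_s(0)=\sigma\mathbf 1_D(t',s)$. Put $Y_s(t)=0$ on $D$ and $Y_s(t)=Y_s(0)$ elsewhere.

Fix $0<\lambda<\min(a/2,1)$. Given $T=t$, set $U=(t,\pm1)$ with probability $\lambda$, and otherwise draw $U$ from $P_0$. Then $\|f_t\|_1\le2\lambda$. At both $(t,1)$ and $(t,-1)$ the vector $Y(t)$ is zero, so the two signs give the same observed law. They give $\theta_w=\mp\lambda$. This completes the proof of Theorem 2. ∎

**Proof of Corollary 1.** Suppose $\psi(x)/x\to\infty$. By the de la Vallée Poussin criterion, all admissible $f_t$ are uniformly integrable. Equations (5) and (6) give, for every $L$,
$$|\tilde\theta-\theta_w|\le Lr+2\max_tE_0\big[|f_t|\,\mathbf 1\{|f_t|>L\}\big].$$
Letting $r\to0$ and then $L\to\infty$ proves sufficiency.

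For necessity, the Gaussian construction is admissible for some $a'>0$ depending only on $\psi$ and $A$. So $r\to0$ is necessary.

If $\psi'(\infty)=\lim\psi(x)/x$ is finite, convexity bounds the divergence of the $p=1$ construction by $\psi(1-\lambda)+\lambda\psi'(\infty)$. This is at most $A$ for some $\lambda>0$ that does not depend on the design. The half-width is then at least $\lambda$. ∎

### A.4 Proof of Theorem 3

(a) Taking $I\times J$ to be the whole table gives $\mu(D)\ge(1-\delta(\mu))/2$.

A rank-one sign matrix is a signed sum of four blocks, so its pairing with $\mu d$ is at most $4\delta(\mu)$. Grothendieck's inequality states that replacing signs by unit vectors increases the largest such pairing by a factor less than $2$ (Krivine, 1979). Thus $\gamma_2^*(\mu d)\le8\delta(\mu)$, and (4) gives $\gamma_p^*(\mu d)\le(8\delta(\mu))^{2/p^*}$.

The matrix $K=\mu d/\mu(D)$ equals $w$ on $D$, and
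$$|\langle K,\Delta\rangle-\theta_w|\le\Gamma\gamma_p^*(K)+\eta\,\frac{1-\mu(D)}{\mu(D)}.$$
This proves (a).

(b) By Lemma 2 and a limit, $W\ge\min_DM$ for every matrix with $\gamma_p(M)\le\Gamma$ and $|M|\le\eta$ off $D$. The constant matrix gives $W\ge\eta$, so we may assume $\Gamma>\eta$.

By the minimax theorem, there is a random signed block $X=\sigma\mathbf 1_{I\times J}$ with $d(t,s)\,E[X(t,s)]\ge\delta$ in every cell. Take $k$ independent copies and put
$$Q(t,s)=\Pr\Big(\sum_{i\le k}X_i(t,s)>0\Big).$$
By Hoeffding's inequality, $Q\ge1-e^{-k\delta^2/2}$ on $D$ and $Q\le e^{-k\delta^2/2}$ off $D$.

The matrix $Q$ is an average of zero–one matrices with at most $2^k$ distinct rows. Each has $\gamma_2\le2^{k/2}$, as one sees by assigning a coordinate vector to each distinct row. Hence $M=\Gamma2^{-k/2}Q$ has $\gamma_p(M)\le\Gamma$.

Choose
$$k=\left\lceil\frac{2\log(\Gamma/\eta)}{\log2+\delta^2}\right\rceil.$$
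Then $0\le M\le\eta$ off $D$, and $M\ge\Gamma2^{-k/2}-\eta$ on $D$. Averaging the resulting bound with $W\ge\eta$ gives
$$W\ge\tfrac12\Gamma2^{-k/2}\ge2^{-3/2}\,\eta\,(\Gamma/\eta)^{\delta^2/(\log2+\delta^2)}\ge\tfrac{\eta}{3}(\Gamma/\eta)^{\delta^2/2}.\qquad∎$$

### A.5 Proof of Theorem 4

We use three published results.

- Convolution with $\mathbf 1\{\ell\ne0\}/\ell$ on $\ell^q(\mathbb Z)$ has norm $c_p$ (Bañuelos & Kwaśnicki, 2019).
- The conjugate function operator $G\mapsto\tilde G$ on real $L^q$ of the circle has norm $c_p/\pi$ (Pichorides, 1972). It sends $\cos jz$ to $\sin jz$ and $\sin jz$ to $-\cos jz$ for $j\ge1$, and constants to zero.
- If the Hankel matrix $V=(v_{i+k})_{i,k\ge0}$ is bounded on $\ell^2$, there is a function $\varphi$ on the circle with $\|\varphi\|_\infty=\|V\|$ and $\hat\varphi(\ell)=v_\ell$ for all $\ell\ge0$ (Nehari, 1957).

(a) The first result and (3) give $\gamma_p^*(K)\le c_pn/Z\le c_p/(H_n-1)$.

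(b) Part (a) gives the upper bound. Every $w$ has $r_p(w)\ge1/\gamma_p(\mathbf 1_D)$, so it remains to bound $\gamma_p(\mathbf 1_D)$.

Fix $\varepsilon\in(0,1)$, and integrate over the circle with normalized measure. By Pichorides' theorem, there are real trigonometric polynomials $F,G$ with $\|F\|_p=\|G\|_q=1$ and
$$\kappa:=-\int F\tilde G\ \ge\ (1-\varepsilon)\,c_p/\pi.$$
Write
$$b(y)=\int F(z)G(z+y)\,dz=\alpha_0+\sum_{j=1}^J(\alpha_j\cos jy+\beta_j\sin jy).$$
Conjugation commutes with translation, so $\sum_j\beta_j=-\tilde b(0)=\kappa$.

Let $x$ be the matrix $x(t,s)=s-t+\frac12$, with functions applied entrywise. For every real $\omega$,
$$b(\omega x(t,s))=\int F(z+\omega t)\,G\big(z+\omega(s+\tfrac12)\big)\,dz,$$
so $\gamma_p(b(\omega x))\le1$. The same bound holds for the odd part $\sum_j\beta_j\sin(j\omega x)$. Integrating against $d\omega/\omega$ over $[1/n,1]$ gives
$$\gamma_p\Big(\sum_j\beta_j\int_{j/n}^{j}\frac{\sin\omega x}{\omega}\,d\omega\Big)\le\log n.\tag{7}$$

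The entries of $x$ are half-integers, so the Dirichlet kernel identity gives
$$\int_0^\pi\frac{\sin\omega x}{2\sin(\omega/2)}\,d\omega=\frac\pi2\,\mathrm{sgn}\,x.\tag{8}$$
The subtraction formula writes $\sin\omega x$ as a sum of two rank-one matrices, and shows that
$$\gamma_p(\sin\omega x)\le2\min\big(1,\omega(n+1)\big).$$

For fixed $j$ and $n\ge j$, the integrals in (7) and (8) differ by $O(1)$ in $\gamma_p$, uniformly in $n$:

- On $[0,j/n]$, the integrand in (8) has norm $O(n)$.
- On $[j/n,1]$, the difference $1/\omega-1/(2\sin(\omega/2))$ is bounded.
- The remaining ranges $[1,j]$ and $[1,\pi]$ are fixed, and the integrands there have bounded norm.

Therefore $\frac\pi2\kappa\,\gamma_p(\mathrm{sgn}\,x)\le\log n+O(1)$. Since $\mathbf 1_D=(1+\mathrm{sgn}\,x)/2$,
$$\gamma_p(\mathbf 1_D)\le\frac{\log n+O(1)}{(1-\varepsilon)\,c_p}.$$
Let $n\to\infty$ and then $\varepsilon\to0$.

(c) Let $m_j$ be the weight of the block $2^j\le\ell+1<2^{j+1}$.

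For the lower bound, put $h=2^{j+1}$ and take
$$f_t=h^{-1/2}\mathbf 1_{[t,\,t+h-1]},\qquad g_s=h^{-1/2}\mathbf 1_{[s-h+1,\,s]}$$
in $\ell^2(\mathbb Z)$. Their inner product is nonnegative and vanishes for $s<t$. At lags $\ell$ in block $j$ it equals $(\ell+1)/h\ge1/2$. Hence $r_2(w)\ge m_j/2$ for every $j$.

For the upper bound, let $y,z$ be nonnegative unit vectors. If $i\ge k$ and $i+k$ lies in block $j$, then $2^{j-1}<i+1<2^{j+1}$. Let $Y_j$ be the Euclidean norm of $y$ on that range of $i$, so that $\sum_jY_j^2\le2$. Two applications of Cauchy–Schwarz give
$$\sum_{i\ge k}v_{i+k}y_iz_k\le\sum_jm_jY_j\le\sqrt{2m}.$$
The terms with $i<k$ obey the same bound, so $\|V\|\le2\sqrt{2m}$.

Take Nehari's $\varphi$ and put $K(t,s)=\operatorname{Re}\hat\varphi(s-t)/n$. Then $K=w$ on $D$ and $\|K\|_{\ell^2\to\ell^2}\le\|V\|/n$. By (3), $r_2(w)\le\sqrt2\,\|V\|\le4\sqrt m$. ∎

### A.6 Proof of Theorem 5

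**Upper bound.** Fix a smooth odd function $\chi$ supported in $[-4,4]$, nonnegative on the negative axis and equal to $1$ on $[-3,-1]$. For $x\in\mathbb R^2$, put $k(x)=\chi(|x|-R)$. Comparing lattice points with the unit squares centered on them gives
$$Z_R:=\sum_{x\in\mathbb Z^2,\ |x|\le R}k(x)\gtrsim R,\qquad\sum_{x\in\mathbb Z^2}|k(x)|\lesssim R.$$
Let $K(t,s)=k(s-t)/(n^2Z_R)$. It restricts to a probability distribution on $D$, and $\|K\|_1\asymp1$.

The Fourier transform of $k$ on $\mathbb R^2$ is
$$\hat k(\xi)=2\pi\int\chi(y)\,h(R+y)\,dy,\qquad h(\rho)=\rho J_0(|\xi|\rho).$$
The Bessel functions satisfy $J_0'=-J_1$ and $|J_0(z)|,|J_1(z)|\lesssim\min(1,z^{-1/2})$.

For $|\xi|\le1$, we have $|h'|\lesssim\sqrt R$ on $[R-4,R+4]$. Since $\int\chi=0$, this gives $|\hat k(\xi)|\lesssim\sqrt R$.

For $|\xi|\ge1$, apply the Laplacian to $k$ twice. The result is radial, supported in the same annulus, and bounded uniformly in $R$. Hence $|\xi|^4|\hat k(\xi)|\lesssim\sqrt R$.

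By Poisson summation, lattice convolution with $k$ has symbol $\sum_{j\in\mathbb Z^2}\hat k(\xi+2\pi j)$, which is $O(\sqrt R)$. Since $|\mathcal T|,|\mathcal S|\asymp n^2$, inequality (3) gives $\gamma_2^*(K)\lesssim R^{-1/2}$. Inequality (4) then gives $\gamma_p^*(K)\lesssim R^{-1/p^*}$.

Because $K=|K|d$, the choice $\mu=|K|/\|K\|_1$ also shows that $\delta\lesssim R^{-1/2}$.

**Lower bound.** Partition the lattice disk around each $t$ into maximal dyadic squares of lattice points. The parent of a maximal square of side $2^j$ contains points both inside and outside the disk. The square therefore lies within $O(2^j)$ of the boundary circle. Comparing areas, there are $O(R/2^j)$ such squares.

Index coordinates by dyadic squares of side $2^j$. Let $f_t$ indicate those used in the partition for $t$, and let $g_s$ indicate the one containing $s$. This factors the scale-$j$ part of $\mathbf 1_D$ with norm $O((R/2^j)^{1/p})$. Summing over $j$ gives $\gamma_p(\mathbf 1_D)\lesssim R^{1/p}$.

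Exchanging the roles of $t$ and $s$ gives $\gamma_p(\mathbf 1_D)\lesssim R^{1/q}$. Hence every $w$ satisfies
$$r_p(w)\ge1/\gamma_p(\mathbf 1_D)\gtrsim R^{-1/p^*}.\qquad∎$$
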